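# A short proof that sailing speeds under a shared containership fleet can be optimized to any accuracy in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang and Wang (2016) showed that the sailing speed optimization problem with containership resource sharing can be solved to within an additive error $\epsilon$ in polynomial time. We derive this theorem from one inequality for convex functions of a single variable. The inequality shows that if every term of a separable convex cost is sampled at distances $0,1,2,4,\ldots$ from the current solution, then one linear program halves the optimality gap, up to the sampling error. One application determines the speeds on a service, and a second divides the ships among the services. No optimization result is imported beyond linear programming. The running time is polynomial in the input length, $\log(1/\epsilon)$ and the logarithm of an explicit cost bound. The last quantity is itself polynomial in the input length when the fuel consumption exponents are bounded.

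*Keywords:* Containership, Sailing speed, Resource allocation, Separable convex optimization, Polynomial-time algorithm

## 1. Introduction

A container shipping line operates several weekly services with a common fleet. Adding a ship to a service allows slower sailing and saves fuel. It also costs charter hire, delays the cargo and leaves one ship fewer for the other services. The *sailing speed optimization problem* asks for the numbers of ships and the leg speeds of least total cost. In the supply chain version, delay is charged as an inventory cost. In the shipping line version, it is restricted by limits on port-to-port transit times.

Wang and Wang (2016) proved that an $\epsilon$-optimal solution of either version can be found in polynomial time. Their proof has two levels. The speeds of a service with a given number of ships come from the convex optimization theorem of Chubanov (2016). The ships are then allocated by bisection on a marginal cost. This second level needs an exchange criterion from Wang (2016), bounds on the marginal cost, nested searches, and a repair step that merges a feasible allocation with an infeasible one.

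We show that one short argument settles both levels. The contributions are as follows.

(1) We prove a midpoint inequality for a convex function sampled at geometrically growing distances (Lemma 1). It yields a gap-halving algorithm whose analysis is a single chain of inequalities (Lemma 2).

(2) Applying this algorithm twice, we obtain the theorem of Wang and Wang for both versions, including its geometric rate of convergence (Theorem 1 and Remark 2). As in their result, the error is an additive $\epsilon$, and the running time involves $\log(1/\epsilon)$ and the logarithm of the fuel cost at top speed.

(3) The proof counts bit operations. The optimal cost of a service is in general irrational, and the bisection analysis treats it as exactly known. Here the evaluation error is simply one additive term in the midpoint inequality.

## 2. Literature Review

Ronen (2011) chose the speed of one service by enumerating fleet sizes, and Wang and Meng (2012) treated a network by mixed-integer nonlinear programming. Wang (2016) gave a pseudo-polynomial-time algorithm for the supply chain version. The models below, their decomposition by ship type, and the convexity of the cost of a service in its number of ships are taken from that paper and from Wang and Wang (2016). We reprove what we use.

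Once the service costs are known, allocating the ships is a classical discrete resource allocation problem (Ibaraki and Katoh, 1988). An exchange argument reduces it to selecting the smallest marginal costs from sorted lists. Fast selection methods were given by Galil and Megiddo (1979) and Frederickson and Johnson (1982), and simpler ones by Kaplan et al. (2019). Hochbaum (1994) used scaling and a proximity theorem instead. These methods give the shortest earlier route to the theorem that we know. However, they address only the allocation level. A complete proof along this route also needs a convex optimization theorem for the speeds, and an argument that the allocation method tolerates inexact costs.

The work closest to our method solves separable convex problems through a sequence of piecewise-linear approximations. Meyer (1979) used two segments around the current solution, and Kamesam and Meyer (1984) used several. Hochbaum and Shanthikumar (1990) obtained polynomial bounds for continuous and integer problems from a proximity theorem involving the subdeterminants of the constraint matrix. Chubanov (2016) handled continuous problems with arbitrary linear constraints by a descent method with a linear programming oracle.

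Our other ingredients also have precedents. Magnanti and Stratila (2012) used geometrically spaced grids for concave costs. That restricting step lengths to powers of two loses only a factor of two is familiar from augmentation methods in integer programming (Eisenbrand et al., 2018). Shrinking the gap by a constant factor through a surrogate objective is the principle of iterative refinement (Adil et al., 2019). The count of positive variables in Lemma 5 is standard for multiple-choice knapsack relaxations (Sinha and Zoltners, 1979); see Maggiar and Candogan (2026) for a recent use.

What distinguishes the present proof is that all scales enter the same linear program. As a result, (1) it has no multiplier search, exchange criterion, scaling phases or proximity theorem; (2) the same lemma serves the continuous and the integer variables; and (3) inexact costs need no separate stability argument.

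## 3. Problem Description

We largely keep the notation of Wang and Wang (2016).

**Sets**

- $V$: ship types.
- $R_v$: services operated with ships of type $v$. Each service has one type.
- $I_r$: legs of service $r$. Leg $i$ starts at the $i$-th port of call.
- $I_{rij}$: the legs $i,i+1,\ldots,j-1$ of service $r$, counted cyclically, for $i\ne j$.

**Parameters**

- $c_v$, $M_v$: weekly charter cost and available number of ships of type $v$.
- $\alpha$: fuel price.
- $L_{ri}$, $a_{ri}$, $b_{ri}$: length, fuel coefficient and fuel exponent of a leg.
- $h_{ri}$: inventory cost per hour on a leg.
- $\hat t_{ri}$, $t_{ri}^{\min}$, $t_{rij}^{\max}$: port time, least sailing time and transit time limit.

**Decision variables**

- $m_r$: number of ships on service $r$.
- $t_{ri}$: sailing time on leg $i$ of service $r$, in hours.

All parameters are nonnegative rationals written in binary, with $L_{ri}>0$, $t_{ri}^{\min}>0$, $b_{ri}>1$ and $M_v$ a positive integer. The cost of a leg is the convex function

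$$
w_{ri}(t):=\alpha a_{ri}L_{ri}^{1+b_{ri}}t^{-b_{ri}}+h_{ri}t,\qquad t>0 .
$$

No constraint links different ship types. It is therefore enough to solve the following model for each $v$, dividing the permitted error by $|V|$.

$$
[\text{P1-}v]\qquad C^*(v):=\min\ \sum_{r\in R_v}\Big(c_vm_r+\sum_{i\in I_r}w_{ri}(t_{ri})\Big) \tag{1}
$$

subject to:

$$
\sum_{i\in I_r}(t_{ri}+\hat t_{ri})=168\,m_r,\qquad r\in R_v, \tag{2}
$$

$$
\sum_{k\in I_{rij}}t_{rk}+\sum_{k\in I_{rij}\setminus\{i\}}\hat t_{rk}\le t_{rij}^{\max},\qquad r\in R_v,\ i,j\in I_r,\ i\neq j, \tag{3}
$$

$$
t_{ri}\ge t_{ri}^{\min},\qquad r\in R_v,\ i\in I_r, \tag{4}
$$

$$
\sum_{r\in R_v}m_r\le M_v,\qquad m_r\in\mathbb Z_+\ \text{ for } r\in R_v. \tag{5}
$$

Any of the limits (3) may be absent. Omitting them all gives the supply chain version, and setting every $h_{ri}=0$ gives the shipping line version.

Feasible sailing times lie in $[t_{ri}^{\min},168M_v]$. Bounding each cost term over its whole range gives

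$$
B_0:=\sum_{r\in R_v}\Big(c_vM_v+\sum_{i\in I_r}\big(\alpha a_{ri}L_{ri}^{1+b_{ri}}(t_{ri}^{\min})^{-b_{ri}}+168M_vh_{ri}\big)\Big). \tag{6}
$$

Fix an integer $B$ with $B_0+1\le B\le B_0+3$. For a task with tolerance $\epsilon\in(0,1]$, *polynomial time* means a number of bit operations polynomial in the input length, $\log B$ and $\log(1/\epsilon)$. A *$\delta$-estimate* of a real number $a$ is a rational number in $[a,a+\delta]$.

We use two standard computational facts.

- A rational linear program with a bounded feasible region can be found infeasible, or an optimal vertex can be computed, in time polynomial in its encoding length (Khachiyan, 1979; Schrijver, 1986).
- Logarithms and exponentials can be computed to $k$ significant bits in time polynomial in $k$ and the length of the argument (Brent, 1976). Hence $B$, and $\delta$-estimates of $w_{ri}(t)$ at rationals $t\in[t_{ri}^{\min},168M_v]$ of polynomial length, can be computed in polynomial time.

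## 4. A Gap-halving Algorithm

### 4.1. A property of convex functions of one variable

**Definition 1.** Let $\ell\le u$ be integers. A function $f:[\ell,u]\to\mathbb R$ is *polygonal* if it is convex and is affine between consecutive integers. The *interpolant* of a convex function on $[\ell,u]$ is the polygonal function that agrees with it at the integers.

**Definition 2.** The *sample set* of a point $x\in[\ell,u]$ is

$$
S(x):=\big\{\lfloor x\rfloor-d,\ \lceil x\rceil+d\ :\ d=0,1,2,4,8,\ldots\big\}\cap[\ell,u].
$$

It has $O(\log(2+u-\ell))$ elements. Given a $\delta$-estimate $\varphi(p)$ of $f(p)$ for each $p\in S(x)$, the *surrogate* of $f$ at $x$ is the lower convex envelope of these samples:

$$
g(z):=\min\Big\{\sum_{p\in S(x)}\lambda_p\varphi(p)\ :\ \lambda\ge0,\ \sum_p\lambda_p=1,\ \sum_p\lambda_p\,p=z\Big\}.
$$

It is a convex function, equal to $+\infty$ outside the convex hull of $S(x)$.

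**Lemma 1.** *Let $f$ be polygonal on $[\ell,u]$ and let $g$ be its surrogate at $x$. Then $g\ge f$, and for every $y\in[\ell,u]$,*

$$
g\Big(\frac{x+y}{2}\Big)\le\frac{f(x)+f(y)}{2}+\delta. \tag{7}
$$

*Proof.* Jensen's inequality gives $g\ge f$. Call a point $q$ *good* if $g(q)\le f(q)+\delta$. All points of $S(x)$ are good. Since $f$ is affine between consecutive integers, so are all points of $[\ell,u]$ between $\lfloor x\rfloor-1$ and $\lceil x\rceil+1$. In particular, $x$ is good.

By symmetry assume $y\ge x$, and put $z:=(x+y)/2$. There is a good point $q\in[z,y]$. Indeed, if $y\le\lceil x\rceil+1$, take $q=y$. Otherwise take $q=\lceil x\rceil+2^k$ with the largest integer $k\geq 0$ for which $q\le y$. Then $y<\lceil x\rceil+2^{k+1}$, so $z\le(\lceil x\rceil+y)/2<q$.

Let $A$ be an affine function that agrees with $f$ at $x$ and $y$. Then $f\le A$ on $[x,y]$. The convex function $g-A$ is thus at most $\delta$ at the good points $x$ and $q$, and hence at $z\in[x,q]$. This is (7). □

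### 4.2. Minimizing a sum of polygonal functions

Let $f_i$ be polygonal on $[\ell_i,u_i]$ for $i=1,\ldots,n$. Let $P\subseteq\prod_i[\ell_i,u_i]$ be a nonempty polytope given by rational linear constraints. Consider

$$
[\text{Q}]\qquad F^*:=\min_{x\in P}F(x),\qquad F(x):=\sum_{i=1}^nf_i(x_i),
$$

and suppose that $0\le F\le B$ on $P$. Algorithm 1 repeatedly minimizes the sum of the surrogates at the current point.

---

**Algorithm 1: GAP HALVING FOR [Q] WITH TOLERANCE $\epsilon\in(0,1]$**

**Step 0.** Find $x^0\in P$ by linear programming. Set $\delta:=\epsilon/(4n)$, $T:=\lceil\log_2(2B/\epsilon)\rceil$ and $\kappa:=0$.

**Step 1.** For each $i$, let $S_i$ be the sample set of $x_i^\kappa$ in $[\ell_i,u_i]$. Obtain a $\delta$-estimate $\varphi_i(p)$ of $f_i(p)$ for each $p\in S_i$.

**Step 2.** Find an optimal vertex $\lambda$ of the linear program

$$
\min\ \sum_{i}\sum_{p\in S_i}\lambda_{ip}\varphi_i(p)\quad\text{s.t.}\quad\lambda\ge0,\quad\sum_{p\in S_i}\lambda_{ip}=1\ \ \forall i,\quad\Big(\sum_{p\in S_i}\lambda_{ip}\,p\Big)_{i=1}^n\in P. \tag{8}
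$$

Set $x_i^{\kappa+1}:=\sum_p\lambda_{ip}\,p$ for each $i$.

**Step 3.** Increase $\kappa$ by one. If $\kappa=T$, return $x^T$. Otherwise go to Step 1.

---

**Lemma 2.** *The iterates lie in $P$ and satisfy $F(x^\kappa)-F^*\le2^{-\kappa}B+\epsilon/2$. In particular, $F(x^T)\le F^*+\epsilon$. Apart from obtaining the estimates, the running time is polynomial in $T$ and the encoding lengths of $P$, the bounds $\ell_i,u_i$ and the estimates.*

*Proof.* Program (8) is feasible, because $x_i^\kappa$ is a convex combination of its floor and its ceiling. By Definition 2, $x^{\kappa+1}$ minimizes over $P$ the sum $G$ of the surrogates at $x^\kappa$. Let $x^*$ be optimal for [Q]. The midpoint of $x^\kappa$ and $x^*$ belongs to $P$, so Lemma 1 gives

$$
F(x^{\kappa+1})\le G(x^{\kappa+1})\le G\Big(\frac{x^\kappa+x^*}{2}\Big)\le\frac{F(x^\kappa)+F^*}{2}+n\delta. \tag{9}
$$

Since $n\delta=\epsilon/4$ and $F(x^0)-F^*\le B$, the error bound follows by induction.

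Program (8) has $O\big(\sum_i\log(2+u_i-\ell_i)\big)$ variables. Its data are the constraints of $P$, the estimates, and integers from the intervals $[\ell_i,u_i]$. Its size is therefore bounded independently of the encoding length of $x^\kappa$, and each of the $T$ iterations takes polynomial time. □

## 5. A Polynomial-time Algorithm for [P1-$v$]

### 5.1. A service with a given number of ships

Let $X_r$ be the polytope of real vectors $(m,t)$ that satisfy (2)–(4) for service $r$ together with $0\le m\le M_v$. Let $J_r$ be its projection onto the $m$-axis. For $m\in J_r$, define

$$
C_r(m):=c_vm+\min\Big\{\sum_{i\in I_r}w_{ri}(t_i):(m,t)\in X_r\Big\}.
$$

**Lemma 3.** *The set $J_r$ is empty or a closed interval, and it can be computed in polynomial time. The function $C_r$ is convex on $J_r$.*

*Proof.* Minimizing and maximizing $m$ over $X_r$ are linear programs, and they determine $J_r$. A convex combination of optimal vectors $(m',t')$ and $(m'',t'')$ lies in $X_r$. Since the $w_{ri}$ are convex, its cost is at most the same combination of $C_r(m')$ and $C_r(m'')$. □

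The first application of Algorithm 1 determines the speeds.

**Lemma 4.** *Given an integer $m\in J_r$ and $\delta\in(0,1]$, one can compute in polynomial time a rational vector $t$ with $(m,t)\in X_r$ and a rational number $\varphi$ such that*

$$
C_r(m)\le c_vm+\sum_{i\in I_r}w_{ri}(t_i)\le\varphi\le C_r(m)+\delta .
$$

*Proof.* By (6), on $[t_{ri}^{\min},168M_v]$ we have

$$
|w_{ri}'|\le K:=B\max_{j\in I_r}\big(1+b_{rj}/t_{rj}^{\min}\big).
$$

Let $N$ be $\lceil3|I_r|K/\delta\rceil$ times the product of the denominators of the $t_{ri}^{\min}$, $i\in I_r$. This integer has polynomially many bits. We measure time in units of $1/N$: let $f_i$ be the interpolant of $x\mapsto w_{ri}(x/N)$ on $[Nt_{ri}^{\min},168NM_v]$. Convexity and the derivative bound give

$$
0\le f_i(x)-w_{ri}(x/N)\le\frac KN\le\frac{\delta}{3|I_r|}. \tag{10}
$$

Run Algorithm 1 with these functions, the polytope $P=\{x:(m,x/N)\in X_r\}$ and tolerance $\delta/3$. Here $0\le F\le B$ by (6), and Step 1 needs only estimates of the explicit functions $w_{ri}$, so the run takes polynomial time. Put $t:=x^T/N$. By Lemma 2 and (10), the cost of $(m,t)$ is at most $C_r(m)+2\delta/3$. Take for $\varphi$ a $(\delta/3)$-estimate of this cost. □

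### 5.2. Sharing the ships among the services

If some $J_r$ contains no integer, then [P1-$v$] is infeasible. Otherwise let $\ell_r$ and $u_r$ be the least and greatest integers in $J_r$, and put

$$
P_v:=\Big\{x\in\prod_{r\in R_v}[\ell_r,u_r]\ :\ \sum_{r\in R_v}x_r\le M_v\Big\}.
$$

The feasible allocations of ships are exactly the integer points of $P_v$. One exists if and only if $\sum_r\ell_r\le M_v$, and then $C^*(v)$ is the least value of $\sum_rC_r(m_r)$ over these points. The next lemma shows that Algorithm 1 respects integrality without any rounding.

**Lemma 5.** *If $P=P_v$, then every iterate $x^\kappa$ with $\kappa\ge1$ is an integer vector.*

*Proof.* Let $n=|R_v|$. The bounds $\ell_r\le x_r\le u_r$ are redundant in (8), since all samples satisfy them. After a slack variable is added to the fleet constraint, (8) consists of $n+1$ equations in nonnegative variables. A vertex therefore has at most $n+1$ positive variables. Every service has at least one positive weight $\lambda_{rp}$, and if it has exactly one, then $x_r=p$ is an integer.

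If the slack is positive, every service has exactly one positive weight. If the slack is zero, at most one service has more than one. Its coordinate is $M_v$ minus the sum of the other coordinates, so it is also an integer. □

### 5.3. The algorithm and its validity

---

**Algorithm 2: SOLVING [P1-$v$] WITH TOLERANCE $\epsilon\in(0,1]$**

**Step 0.** Compute the intervals $J_r$. If one of them contains no integer, or if $\sum_r\ell_r>M_v$, report infeasibility and stop.

**Step 1.** Let $f_r$ be the interpolant of $C_r$ on $[\ell_r,u_r]$. Run Algorithm 1 on $P_v$ with tolerance $\epsilon/2$, obtaining the estimates from Lemma 4. Call the output $m$.

**Step 2.** For each $r\in R_v$, apply Lemma 4 to $m_r$ with $\delta=\epsilon/(2|R_v|)$. Return $m$ and the resulting sailing times.

---

**Theorem 1.** *Under the assumptions of Section 3, and for every $\epsilon\in(0,1]$, Algorithm 2 either correctly reports that [P1-$v$] is infeasible or returns a feasible solution of cost at most $C^*(v)+\epsilon$. Its running time is polynomial in the input length, $\log B$ and $\log(1/\epsilon)$. This holds for both the shipping line version and the supply chain version.*

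*Proof.* The test in Step 0 was justified in Section 5.2. Suppose the model is feasible. The functions $f_r$ are polygonal by Lemma 3, and $0\le F\le B$ by (6). At integer points $F$ equals $\sum_rC_r$, so $F^*\le C^*(v)$. Since $T\geq 1$, Lemma 5 shows that $m$ is a feasible allocation. Lemma 2 gives

$$
\sum_{r\in R_v}C_r(m_r)=F(m)\le F^*+\frac\epsilon2\le C^*(v)+\frac\epsilon2 .
$$

Step 2 supplies feasible sailing times at an additional cost of at most $\epsilon/2$.

Lemma 4 is invoked $O\big(|R_v|\log(2+M_v)\log(2B/\epsilon)\big)$ times, always with $\delta\geq\epsilon/(8|R_v|)$. Each call takes polynomial time, and so does the remaining work by Lemmas 2 and 3. □

**Remark 1.** By (6), $\log B$ is polynomial in the input length whenever the exponents $b_{ri}$ are bounded by a constant, or by a polynomial in the input length. For unrestricted exponents, the dependence on $\log B$ is already present in the original theorem. The iteration bound in Remark 3 of Wang and Wang (2016) contains the logarithm of the fuel cost at top speed, through their Eq. (17).

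**Remark 2.** Every iterate $x^\kappa$, $\kappa\ge1$, in Step 1 of Algorithm 2 is a feasible allocation, and it satisfies

$$
\sum_{r\in R_v}C_r(x_r^\kappa)-C^*(v)\le2^{-\kappa}B+\frac{\epsilon}{4}.
$$

If the values $C_r(m)$ are regarded as exactly available, as they are by Wang and Wang, then Lemma 4 is not needed for the allocation and (9) holds with $\delta=0$. The gap is then at most $2^{-\kappa}B$, which is the rate stated in their Remark 4. As there are finitely many allocations, continuing the iteration eventually gives an exactly optimal one.

## 6. Concluding comments

We have reproved that an $\epsilon$-optimal plan for ships and speeds can be computed in polynomial time, in the sense of Theorem 1. The proof rests on the observation that samples at doubling distances capture at least half of the available improvement, however far away the optimum lies. Inequality (9) turns this into an algorithm for the speeds and, without change, into an algorithm for the fleet.

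Our aim has been a simpler proof, and we make no claim about computational performance. When exact service costs are available, the selection methods of Section 2 use fewer evaluations. Finally, the argument uses little about shipping. It needs only that the constraints within a service define a rational polytope, and that the leg costs are convex, efficiently computable, and have known bounds on their values and slopes. Other fuel curves with these properties, and further linear scheduling constraints within a service, can be handled in the same way.
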